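# The Price of a Hidden Markov Input in Exo-MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exo-MDP, known deterministic dynamics are driven by a random exogenous state. Wan, Sinclair, Shah and Wainwright obtained regret polynomial in the horizon $H$ and the number $d$ of exogenous states when the exogenous process is i.i.d., or is Markov and observed. We determine how far this extends to a process that is Markov and unobserved. For a large number $K$ of episodes, the minimax regret is governed by $\sqrt{NK}$, where $N$ is the number of Markov types of length $H$ on $d$ symbols. Our bounds match to first order in the exponent when $H\ll d^2$ or $H\gg d^2$. For fixed large $d$, the coefficient of $\sqrt K$ grows as $H^{d^2/2-O(d^{3/2})}$, even for systems of polynomial size and chains arbitrarily close to i.i.d. We also construct a two-action system on which regret stays linear for $\exp(\Omega(\min\{d^2,H\}))$ episodes.

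## 1 Introduction

Many operations models combine known system equations with an unknown input that the controller cannot influence. Wan et al. (2024) show that such *Exo-MDPs* can be learned at a cost that does not depend on the numbers of endogenous states and actions. For i.i.d. inputs of effective dimension $r\le d$, the minimax regret is $\tilde\Theta(H\sqrt{rK})$ if the input is observed and $\tilde\Theta(Hr\sqrt K)$ if it is not. For observed Markov inputs they obtain $\tilde O(Hd^2\sqrt K)$. Thus either independence or observation can be given up at a polynomial price.

**An example.** A retailer with lost sales and serially correlated demand has neither. Wan et al. run their i.i.d. algorithms on such problems and find that moderate correlation does little harm. Their theory does not cover this case. The input law still has only $d^2$ parameters and no action affects it, so one might expect another polynomial bound. This suggests three questions.

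1. *What is the minimax regret when the exogenous state is an unobserved Markov chain?*
2. *Does it help if the effective dimension is small, or if the chain is almost i.i.d.?*
3. *How many episodes are needed before regret stops being linear?*

### 1.1 Contributions

Let $N=N(d,H)$ be the number of values taken by the pair (first symbol, matrix of transition counts) on sequences in $[d]^H$.

| Exogenous process | Regret | Source |
|---|---|---|
| i.i.d., observed | $\tilde\Theta(H\sqrt{rK})$ | Wan et al. |
| i.i.d., unobserved | $\tilde\Theta(Hr\sqrt K)$ | Wan et al. |
| Markov, observed | $\tilde O(Hd^2\sqrt K)$ | Wan et al. |
| Markov, unobserved, $H\le d$ | $d^{(1/2+o(1))H}\sqrt K$ | Theorem 4 |
| Markov, unobserved, $d\le H\ll d^2$ | $(d^2/H)^{(1/2+o(1))H}\sqrt K$ | Theorem 4 |
| Markov, unobserved, $H\asymp d^2$ | $e^{\Theta(d^2)}\sqrt K$ | Theorem 4 |
| Markov, unobserved, $H\gg d^2$ | $(H/d^2)^{(1/2+o(1))d^2}\sqrt K$ | Theorem 4 |

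*Table 1. The last four rows give matching upper and lower bounds for large $K$, up to a factor $\sqrt{\log K}$, as $d,H\to\infty$.*

**The minimax rate.** Policy values are linear in the law of the Markov type, so the problem is an $N$-dimensional linear bandit. This reduction discards everything observed in an episode except its total reward. Our main result is that it is nevertheless essentially optimal. The price of hiding the input rises from $\sqrt r$ to roughly $\sqrt N$.

**Weak dependence and low rank do not help.** The lower bounds hold when every transition probability is within a factor $1\pm\delta$ of uniform, for any $\delta>0$. A coefficient $H^{\Omega(d^2)}$ persists with four actions and effective dimension at most four (Theorem 1).

**A long period of linear regret.** At horizon $H=d^2$, getting the regret below $HK/8$ takes $\exp(\Theta(d^2))$ episodes (Theorem 5). This is exponential in the number of parameters of the chain, not just in its number of states.

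**Paper organization.** Sections 2 and 3 cover earlier work and the model. Section 4 gives the linear representation. Sections 5 and 6 treat large and small $K$. The lower bounds are proved in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z^\nu=\prod_i z_i^{\nu_i}$. The letter $C$ denotes universal constants. Throughout, $d,H\ge2$.

## 2 Related work

**MDPs with exogenous states.** Observed Markov inputs are treated in Section 6.3 of Wan et al. (2024), by Maran et al. (2026) and by Liang et al. (2026). More generally, revealing a hidden state in hindsight permits polynomial sample complexity (Lee et al. 2023).

**Lower bounds under partial observation.** Combination locks give bounds exponential in $H$ (Krishnamurthy et al. 2016, Jin et al. 2020), even when part of the state can be queried (Shi et al. 2023). In these constructions the actions move the hidden state.

The closest work concerns latent MDPs, where one of $d$ hidden contexts is drawn per episode and the model under each context is unknown. With $S$ states and $A$ actions, Kwon et al. (2021) prove that $\Omega((SA/d)^d/\epsilon^2)$ episodes are needed. When only rewards depend on the context, Kwon et al. (2023) prove a lower bound $(SA)^{\Omega(\sqrt d)}/\epsilon^2$ and an upper bound with exponent $O(d)$. Dann et al. (2021) prove a bound of the form $(H/d)^{\Omega(d)}$ for agnostic policy search in rank-$d$ MDPs. These exponents are at most linear in $d$. Ours is quadratic and has the optimal leading constant, although only an uncontrolled chain is unknown.

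**Techniques.** Hiding information in a parity, or more generally in a high-order moment, is a known device (Mossel and Roch 2005, Kwon et al. 2023). We also use Behrend's (1946) restriction of lattice points to a sphere and the change of measure of Auer et al. (2002). Markov types were studied by Whittle (1955) and counted by Jacquet et al. (2012). Our upper bound applies the exponential-weights method of Bubeck et al. (2012). The main new ingredient is a chain in which nearly all $d^2$ parameters can be addressed separately, yet none is visible before the last reading of an episode.

## 3 Formal Setup

### 3.1 Exo-MDPs with a Markov Input

A *system* consists of finite sets $\mathcal S,\mathcal A,\mathcal X$, a horizon $H$, an initial state $s_1$, and known maps $f,g$ such that

$$S_{h+1}=f(S_h,A_h,X_h),\qquad R_h=g(S_h,A_h,X_h)\in[0,1].$$

In each episode, $X_1,\dots,X_H$ is a fresh Markov chain on $\mathcal X$ that does not depend on the actions. Its *law* $\theta=(\mu,P)$, consisting of the initial distribution and the transition matrix, is unknown. The law is *$\delta$-flat* if $\mu$ is uniform and $\big|\,|\mathcal X|P(x,y)-1\big|\le\delta$ for all $x,y$.

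Following Wan et al., the *effective dimension* is the dimension of the span of the functions $x\mapsto\mathbf 1\{f(s,a,x)=s'\}$ and $x\mapsto g(s,a,x)$.

### 3.2 Observations and Regret

The learner sees endogenous states and rewards, but not $X_h$. Policies may depend on the observed history. Let $V_\theta^\pi$ be the expected total reward of $\pi$, and let $\pi^k$ be the policy used in episode $k$. Define

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi V^\pi_\theta-V^{\pi^k}_\theta\Big),\qquad 
\mathfrak R(d,H,K)=\sup_{\text{systems},\,|\mathcal X|\le d}\ \inf_{\text{algorithms}}\ \sup_\theta\ \mathbb E[\mathrm{Regret}(K)].$$

All our lower bounds also hold if the benchmark is restricted to Markov policies.

We use the following consequence of exogeneity repeatedly.

**(F)** The probability of a sequence of actions and observations is a product of two factors. One depends only on the policy. The other is the probability of those observations when those actions are fixed in advance.

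## 4 Markov Types and the Linear Structure of Values

The *type* of a path $x\in[d]^H$ consists of $x_1$ and the counts $n_{ij}=\#\{h<H:(x_h,x_{h+1})=(i,j)\}$. There are $N(d,H)$ types.

**Lemma 1.** *For every policy $\pi$ there is a known vector $\phi_\pi\in[0,1]^{N(d,H)}$ such that $V^\pi_\theta=H\langle\phi_\pi,Q_\theta\rangle$ for all $\theta$, where $Q_\theta$ is the distribution of the type.*

*Proof.* A path has probability $\mu(x_1)\prod P(i,j)^{n_{ij}}$, so it is uniform given its type. The expected return of $\pi$ given the path does not depend on $\theta$. Average this return over each type and divide by $H$. ∎

**Lemma 2.** *We have*

$$\Big(\frac{d}{e\lceil H/d\rceil}\Big)^H\le N(d,H)\le\min\Big\{d^H,\ d\binom{H+d^2}{H},\ d^2H^{d^2-d}\Big\}.$$

*Proof.* The first two upper bounds count paths and count matrices. For the third, fix $x_1$, $x_H$ and all $n_{ij}$ with $j<d$. Flow conservation determines $n_{id}$ for $i<d$, and the total determines $n_{dd}$.

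For the lower bound, concatenate permutations of $[d]$ and truncate at length $H$. This gives at least $(d/e)^H$ paths. In each, a symbol has at most $\lceil H/d\rceil$ different successors. Hence at most $\lceil H/d\rceil^H$ of these paths share a type. ∎

## 5 Learning over Many Episodes

### 5.1 Lower Bounds on Regret

Fix $\delta\in(0,1/2]$. The first theorem is sharp for long horizons, and the second for short ones.

**Theorem 1.** *Let $d\ge100$, and choose either*

- *(a) $m=\lceil(d-9\sqrt d)^2\rceil$, $L=\lfloor H/10\rfloor$ and $q_0=2\sqrt d$, or*
- *(b) $m=\lceil d^2/144\rceil$, $L=\lfloor H/(4\log_2d)\rfloor$ and $q_0=4$.*

*If $L\ge1$, there is a system with $|\mathcal X|\le d$, $|\mathcal A|\le q_0$, $|\mathcal S|\le(dH)^C$ and effective dimension at most $q_0$ that has the following property. For every $K\ge(d/\delta)^{CH^4}$ and every algorithm, some $\delta$-flat law gives*

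$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{H}{256L}\sqrt{\binom{L+m-1}{L}K}.$$

**Theorem 2.** *Let $n=\lfloor d/8\rfloor\ge2$ and suppose $N(n,H)\ge2nH^2$. There is a system with $|\mathcal X|\le d$ such that, for every $K\ge(d/\delta)^{CH^4}$ and every algorithm, some $\delta$-flat law gives*

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{128H}\sqrt{N(n,H)K/n}.$$

We describe the hard systems here and give the proofs in Appendix A. A *sensor* is a function $\mathcal X\to\{\pm1\}$, and a *word* is a sequence of $T\le H$ sensors. A set $\mathcal W$ of words defines a *parity system* as follows.

- The actions are the sensors that occur in $\mathcal W$. Playing $A_h$ at a stage $h\le T$ produces the *reading* $O_h=A_h(X_h)$.
- The endogenous state holds the stage, the product of the readings so far, and the state of an automaton recognizing $\mathcal W$.
- If $A_1\cdots A_h$ is not a prefix of a word in $\mathcal W$, where $h\le T$, the system takes no reading and enters an absorbing state with zero reward.
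- If a word is completed, the system pays $(1+Y)/2$ at each of the stages $T,\dots,H$, where $Y=O_1\cdots O_T$. There are no other rewards or readings.

We design chains with parameters $z$ under which the readings before stage $T$ are uninformative and the bias of $Y$ is proportional to a monomial $z^{\nu(w)}$ selected by the word $w$. If the exponent vectors lie on a sphere, any one monomial can be made to dominate all the others. The learner then faces an unstructured bandit with $|\mathcal W|$ arms.

Theorem 2 hides the parameters behind three random bits. This multiplies the alphabet size by eight, which for long horizons loses a factor 64 in the exponent. Theorem 1(a) avoids the loss by writing the transition matrix in a Fourier basis and spending only $O(\sqrt d)$ basis functions on hiding and addressing the parameters.

### 5.2 A Matching Algorithm

**Theorem 3.** $\mathfrak R(d,H,K)\le CHd\sqrt{N(d,H)\,K\log(dHK)}$.

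*Proof.* Consider the laws whose entries are multiples of $1/(dHK)$, and let $\Pi_0$ contain one optimal policy for each. Then

$$\log|\Pi_0|\le\Lambda:=(d^2+d)\log(dHK+1).$$

Rounding $\theta$ to this grid moves $\mu$ and each row of $P$ by at most $1/(HK)$ in total variation. It therefore moves the path distribution by at most $1/K$. So $\Pi_0$ contains a $(2H/K)$-optimal policy for $\theta$.

For a distribution $p$ on $\Pi_0$, put $\Sigma_p=\sum_\pi p(\pi)\phi_\pi\phi_\pi^\top$, with inverses taken on the span of these features. The theorem of Kiefer and Wolfowitz (1960) provides a distribution $p^\star$ with $\phi_\pi^\top\Sigma_{p^\star}^{-1}\phi_\pi\le N$ for all $\pi\in\Pi_0$.

Set $\lambda=\sqrt{\Lambda/(NK)}$ and $\gamma=\lambda N$. If $\gamma>1/2$, the trivial bound $HK$ suffices. Otherwise draw $\pi^k$ from $p_k=(1-\gamma)q_k+\gamma p^\star$, where

$$q_k(\pi)\propto\exp\Big(\lambda\sum_{j<k}\hat v_j(\pi)\Big),\qquad \hat v_k(\pi)=Z_k\,\phi_\pi^\top\Sigma_{p_k}^{-1}\phi_{\pi^k},$$

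and $HZ_k$ is the return in episode $k$.

By Lemma 1, $\hat v_k(\pi)$ is conditionally unbiased for $V^\pi_\theta/H$. Also $|\lambda\hat v_k|\le1$ and $\mathbb E\langle q_k,\hat v_k^2\rangle\le2\,\mathbb E\langle p_k,\hat v_k^2\rangle\le2N$. The exponential-weights inequality states that

$$\sum_k\hat v_k(\pi)-\sum_k\langle q_k,\hat v_k\rangle\le\frac\Lambda\lambda+\lambda\sum_k\langle q_k,\hat v_k^2\rangle\qquad\text{for all }\pi\in\Pi_0.$$

The expected regret is therefore at most $H(\Lambda/\lambda+2\lambda NK+\gamma K)+2H=4H\sqrt{NK\Lambda}+2H$. ∎

### 5.3 The Minimax Rate

The best possible coefficient in a regret bound of order $\sqrt{K\log K}$ is

$$\Gamma(d,H)=\sup_{K\ge2}\frac{\mathfrak R(d,H,K)}{\sqrt{K\log K}}.$$

**Theorem 4.**

*(a) For each $d\ge100$ and all sufficiently large $H$,*
$$H^{d^2/2-9d^{3/2}}\le\Gamma(d,H)\le H^{d^2/2}.$$

*(b) If $d,H\to\infty$ with $H/d^2\to0$ or $H/d^2\to\infty$, then*
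$$\Gamma(d,H)=N(d,H)^{1/2+o(1)}.$$

*(c) If $d\to\infty$ with $H\asymp d^2$, then $\Gamma(d,H)=e^{\Theta(d^2)}$.*

*Proof.* Theorem 3 gives $\Gamma\le CHd\sqrt{N\log(dH)}$. For the lower bounds take $\delta=1/2$ and the smallest $K$ allowed in Theorems 1 and 2, so that $\log K\le CH^4\log d$. Let $m$ and $L$ be as in Theorem 1(a).

(a) By Lemma 2, $\Gamma\le H^{(d^2-d)/2+1+o(1)}$. By Theorem 1, $\Gamma\ge H^{(m-5)/2-o(1)}$, and $m\ge d^2-18d^{3/2}+81d$.

(b) Suppose $H/d^2\to\infty$. Lemma 2 gives $\log N\le(1+o(1))d^2\log(H/d^2)$. In the other direction, Theorem 1 applies with

$$\log\binom{L+m-1}{L}\ge(m-1)\log\frac{L}{m-1}=(1-o(1))\,d^2\log\frac H{d^2}.$$

Suppose instead that $H/d^2\to0$. By Lemma 2, both $\log N(d,H)$ and $\log N(\lfloor d/8\rfloor,H)$ equal $(1+o(1))H\log(d^2/\max\{d,H\})$, and Theorem 2 applies. In both cases the remaining factors are polynomial in $dH$, and hence are $N^{o(1)}$.

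(c) Here $\log N=O(d^2)$, while $\binom{L+m-1}{L}\ge2^{\min\{L,m-1\}}=e^{\Omega(d^2)}$. ∎

## 6 Learning over Few Episodes

The lower bounds of Section 5 use weak signals and need very large $K$. They leave room for a guarantee such as $\mathrm{poly}(d,H)K^{0.99}$. The next result excludes this.

**Theorem 5.** *Let $d\ge64$, $H\ge6$ and $j=\big\lfloor\frac14\min\{\lfloor d/32\rfloor^2,\,H-2\}\big\rfloor$. There is a system with $|\mathcal X|\le d$, $|\mathcal A|=2$ and $|\mathcal S|\le Hd^2$ such that, for every $K\le\frac12(8/5)^j$ and every algorithm, some law gives*

$$\mathbb E[\mathrm{Regret}(K)]\ge HK/8.$$

The transition matrix stores a table of $\Omega(d^2)$ secret bits. Each episode tests the learner on randomly chosen entries, and one wrong answer makes all observations uniform. The proof is in Appendix B.

Conversely, Theorem 3 and Lemma 2 give regret below $HK/8$ once $K\ge\exp(Cd^2\log(2+H/d^2))$. The order $d^2$ of the exponent is therefore optimal for $H\asymp d^2$. For longer horizons polynomial in $d$, it is optimal up to a factor $O(\log d)$.

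## 7 Conclusion and Future Work

The polynomial guarantees of Wan et al. survive the loss of independence or of observation, but not of both. Without both, the effective dimension is replaced by the number of Markov types.

We have not determined the constant in the exponent when $H\asymp d^2$, the second-order term in Theorem 4(a), or the regret for $K$ between the ranges of Sections 5 and 6. Our hard systems are also artificial, and particular models such as inventory control may be much easier.

## Appendix A: Proofs for Many Episodes

### A.1 From Monomials to Regret

For a word $w$, let $J_w\subseteq[T]$ be the set of stages whose sensor is not identically $1$. All our words have $T\in J_w$. For $J\subseteq J_w$, put $F(w,J)=\mathbb E\prod_{h\in J}w_h(X_h)$.

**Definition 1.** A set $\mathcal W$ of words, with nonnegative integer exponent vectors $\nu(w)$, *encodes monomials* if the following holds. For every vector $z$ with entries in $[0,1]$, every $\zeta\in(0,1)$ and every $0\le\sigma\le\zeta^T(\delta/d)^{4T^2}$, some $\delta$-flat law satisfies, for all $w\in\mathcal W$,

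$$F(w,J)=0\quad\text{if }\emptyset\ne J\subseteq J_w\setminus\{T\},\tag{1}$$

$$\big|F(w,J_w)-\sigma z^{\nu(w)}\big|+\sum_{J:\ T\in J\subsetneq J_w}|F(w,J)|\le\sigma\zeta.\tag{2}$$

**Lemma 3.** *Suppose $\mathcal W$ encodes monomials and $2\le M=|\mathcal W|\le d^T$. Suppose the vectors $\nu(w)$ are distinct, have the same coordinate sum $L\le T$, and have the same Euclidean norm. Then for $K\ge(d/\delta)^{CT^4}$, every algorithm on the parity system has expected regret at least $\frac{H-T+1}{128}\sqrt{MK}$ under some $\delta$-flat law.*

*Proof.* **Step 1: the law of the readings.** Fix a word $w$. By Fourier inversion and (1), the readings at the stages in $J_w\setminus\{T\}$ are independent fair signs. Moreover,

$$\mathbb E[Y\mid O_{<T}]=\sum_{J:\ T\in J\subseteq J_w}F(w,J)\prod_{h\in J_w\setminus J}O_h.$$

By (2), this conditional bias is within $\sigma\zeta$ of $\sigma z^{\nu(w)}$.

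**Step 2: isolating one word.** Set

$$\epsilon=\tfrac18\sqrt{M/K},\quad \rho=\frac1{16M},\quad a=\rho^{L^2-\|\nu\|_2^2},\quad \zeta=a\rho,\quad \sigma=\epsilon/a.$$

We have $1\ge a\ge\zeta\ge(16d^T)^{-T^2-1}$. The assumption on $K$ therefore makes $\sigma$ admissible in Definition 1, and gives $\epsilon\le1/8$.

For $u\in\mathcal W$, let $\theta_u$ be the law for the vector $z_i=\rho^{L-\nu_i(u)}$. Then $z^{\nu(w)}=\rho^{L^2-\langle\nu(u),\nu(w)\rangle}$. This equals $a$ when $w=u$. Otherwise it is at most $a\rho$, because distinct integer vectors of equal norm have inner product at most $\|\nu\|_2^2-1$. Hence under $\theta_u$ and the word $w$,

$$\big|\mathbb E[Y\mid O_{<T}]-\epsilon\mathbf 1\{w=u\}\big|\le2\epsilon\rho=\frac{\epsilon}{8M}.\tag{3}$$

Let $\theta_0$ be a law for $\sigma=0$. Under $\theta_0$ the conditional bias vanishes.

**Step 3: change of measure.** We may assume that the learner always completes a word. Instead of entering the absorbing state, it could finish the word and ignore the further readings, with no loss of reward.

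By (F), for any policy the joint law of the chosen word and $O_{<T}$ is the same under $\theta_0$ and every $\theta_u$. Also (3) holds conditionally on the chosen word and $O_{<T}$.

Let $K_u$ count the episodes in which $u$ is played. The divergence of a fair sign from a sign with mean $\beta$ is $-\frac12\log(1-\beta^2)\le\beta^2$ for $|\beta|\le\frac12$. For the laws $\mathbb P_0,\mathbb P_u$ of the whole interaction, the chain rule and (3) give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le2\epsilon^2\,\mathbb E_0K_u+K\epsilon^2/M.$$

The average of the right side over $u$ is $3K\epsilon^2/M=3/64$. By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/4$. So some $u$ has $\mathbb E_uK_u\le K/M+K/4\le3K/4$.

The error in (3) is at most $\epsilon/16$. Comparing with the policy that always plays $u$, the expected regret under $\theta_u$ is at least

$$\frac{H-T+1}2\,K\epsilon\Big(1-\frac34-\frac2{16}\Big)=\frac{H-T+1}{128}\sqrt{MK}.\qquad∎$$

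### A.2 Proof of Theorem 1

**Step 1: the basis.** Let $G=\mathbb F_2^k$ have size $q\ge4$. Fix a nonzero *marker* $\omega\in G$, and put $B=G\setminus\{0,\omega\}$. Choose $t\ge1$ and a nonempty set $U\subseteq B^t$ of strings. Let $I$ be the set of their proper prefixes, including the empty string $\varnothing$. The set of *blocks* is

$$\mathcal B=\{\circ\}\cup U\cup\{p^-,p^+:p\in I\}.$$

For $u\in U$, both $u^-$ and $u^+$ denote the block $u$.

Let $\mathcal X=\mathcal B\times G$. The choices in Step 5 will ensure $|\mathcal X|\le d$. Take an orthonormal basis $(\varphi_\beta)_{\beta\in\mathcal B}$ of the real functions on $\mathcal B$ under the uniform measure, with $\varphi_\circ\equiv1$. For $x=(x',x'')\in\mathcal X$, define

$$\chi_a(x)=(-1)^{a\cdot x''},\qquad \psi_{(\beta,a)}(x)=\varphi_\beta(x')\chi_a(x).$$

The functions $\psi_{(\beta,a)}$ form an orthonormal basis under the uniform measure on $\mathcal X$. The constant function is $\psi_o$, where $o=(\circ,0)$. The sensors are the $q$ characters $\chi_a$, which we identify with the letters $a\in G$. They act on the basis by shifts:

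$$\chi_a\psi_{(\beta,a')}=\psi_{(\beta,a+a')}.\tag{4}$$

**Step 2: the chain.** Introduce a variable $z_i$ for each $i=(u,a,u',a')\in(U\times B)^2$, and let $\eta\in(0,1)$. Define a weighted directed graph on the index set $\mathcal B\times G$ with the following edges.

| Kind | Edge | Range | Weight |
|---|---|---|---|
| entry | $(\circ,\omega)\to(\varnothing^-,0)$ | | $1$ |
| down | $(p^-,a)\to((pa)^-,0)$ | $pa\in I\cup U$ | $1$ |
| variable | $(u,a)\to(u',a'+\omega)$ | $u,u'\in U$; $a,a'\in B$ | $\eta z_{(u,a,u',a')}$ |
| up | $((pa)^+,\omega)\to(p^+,a+\omega)$ | $pa\in I\cup U$ | $1$ |
| exit | $(\varnothing^+,\omega)\to(\circ,\omega)$ | | $1$ |

Let $W$ be its weight matrix. For $0\le\kappa\le\delta/d^2$, take $\mu$ uniform and

$$P(x,y)=\frac1{|\mathcal X|}\Big(1+\kappa\sum_{\alpha,\alpha'}W_{\alpha\alpha'}\psi_\alpha(x)\psi_{\alpha'}(y)\Big).$$

No edge meets $o$, so each row sums to one. Orthonormality gives $\sum_\alpha\psi_\alpha(x)^2=|\mathcal X|$, and hence $\sum_\alpha|\psi_\alpha(x)|\le d$. Thus $P$ is a transition matrix and the law is $\delta$-flat. Moreover,

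$$\sum_x\psi_\alpha(x)P(x,y)=\mathbf 1\{\alpha=o\}+\kappa\sum_{\alpha'}W_{\alpha\alpha'}\psi_{\alpha'}(y).\tag{5}$$

**Step 3: the words.** The code of the variable $i=(u,a,u',a')$ is the string

$$\langle i\rangle=u_1\cdots u_t\ a\ a'\ u'_t\cdots u'_1\in B^{2t+2}.$$

Order the variables arbitrarily. For $i_1\le\dots\le i_L$, define the word

$$w=\omega\ \langle i_1\rangle\ 0\ \langle i_2\rangle\ 0\cdots0\ \langle i_L\rangle\ \omega.$$

Its length is $T=\ell L+1$, where $\ell=2t+3$. Let $\nu_i(w)$ be the multiplicity of $i$ among $i_1,\dots,i_L$.

**Step 4: these words encode monomials.** Apply (4) and (5) alternately, starting from the constant function, and average at the end. This expresses $F(w,J)$ as the total weight of the walks of the following form.

- The walk starts at $o$.
- At each stage $h\in J$, its second coordinate is shifted by the $h$-th letter of $w$.
- Between consecutive stages it follows an edge, with factor $\kappa W_{\alpha\alpha'}$. If it is at $o$, it instead stays there, with factor $1$.
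- It is at $o$ after stage $T$.

Let $J$ be nonempty. Suppose first that $1\notin J$. The walk waits at $o$ until the first stage of $J$. If that stage is before $T$, the walk moves to a vertex $(\circ,a)$ with $a\in B$, which has no outgoing edge. If that stage is $T$, the walk ends at $(\circ,\omega)\ne o$. In either case $F(w,J)=0$.

Suppose now that $1\in J$, so the walk first moves to $(\circ,\omega)$. Edges enter the block $\circ$ only at $(\circ,\omega)$, and no interior letter equals $\omega$. The walk can therefore return to $o$ only by a shift at stage $T$. This forces $T\in J$ and proves (1).

Such a walk uses $\ell L$ edges. Shifts do not change the block, so these edges split into excursions from the block $\circ$. Each excursion consists of an entry edge, $t$ down edges, some variable edges, $t$ up edges and an exit edge.

Each excursion has at least one variable edge. Indeed, its last down edge ends at a vertex $(u,0)$, the up edge from the block $u$ starts at $(u,\omega)$, and no interior letter equals $\omega$. So the number $L'$ of excursions is at most $L$. The number of variable edges is

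$$\ell L-(\ell-1)L'\ge L,$$

with equality exactly when $L'=L$.

Consider the case of equality. Every excursion then has one variable edge, and the $l$-th excursion is aligned with the code of $i_l=(u,a,u',a')$. The walk is forced, as follows.

- No edge leaves a vertex $(p^-,0)$ with $p\in I\cup U$. So the walk takes all the shifts $u_1,\dots,u_t,a$ and reaches $(u,a)$.
- It follows a variable edge to some $(\tilde u,\tilde a+\omega)$.
- The remaining edges of the excursion all start from second coordinate $\omega$. The shifts required are therefore $\tilde a,\tilde u_t,\dots,\tilde u_1$, which are nonzero. So all the shifts are taken, and $(\tilde u,\tilde a)=(u',a')$.

Thus exactly one pair (nonempty $J$, walk) uses only $L$ variable edges. It has $J=J_w$ and weight $\kappa^{T-1}\eta^Lz^{\nu(w)}$. There are at most $(2d)^T$ other such pairs, each of nonnegative weight at most $\kappa^{T-1}\eta^{L+1}$.

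Taking $\eta=\zeta(2d)^{-T}$ gives (2) with $\sigma=\kappa^{T-1}\eta^L$. As $\kappa$ ranges over $[0,\delta/d^2]$, the value $\sigma$ covers the interval $[0,\zeta^T(\delta/d)^{4T^2}]$.

**Step 5: counting.** There are $(|U||B|)^2$ variables, and $|\mathcal X|=q(1+|U|+2|I|)$.

For (a), let $q$ be the power of two in $[\sqrt d,2\sqrt d)$. Take $t=1$ and $|U|=\lfloor d/q\rfloor-3$, which lies between $2$ and $|B|$. Then $|\mathcal X|\le d$ and $\ell=5$, and

$$|U||B|\ge(d/q-4)(q-2)\ge d-9\sqrt d.$$

For (b), take $q=4$, $t=\lfloor\log_2(d/12)\rfloor$ and $U=B^t$. Then $|\mathcal X|<12\cdot2^t\le d$, $\ell\le2\log_2d$ and $|U||B|=2^{t+1}>d/12$.

In both cases there are at least $m$ variables, and $T\le H/2+1$. Step 3 gives at least $\binom{L+m-1}L$ words, with distinct exponent vectors. Their squared norms lie in $[L^2]$. Let $\mathcal W$ consist of the words with the most frequent norm. Then

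$$d^T\ge|\mathcal W|\ge L^{-2}\binom{L+m-1}{L}\ge L^{-2}\binom{L+4}{4}\ge2.$$

Lemma 3 now gives the stated regret.

**Size and effective dimension.** An automaton for $\mathcal W$ stores its position, the previous variable, the part of the current code read so far, the length of the current run of equal variables, and the sum of the squared lengths of completed runs. This takes at most $(dH)^C$ states. There are $q$ actions. Every transition indicator and every reward is an affine function of a single character, so the effective dimension is at most $q$. ∎

### A.3 Proof of Theorem 2

Let $T=H$ and $\mathcal X=[n]\times\{\pm1\}^3$, with elements $x=(v,b^-,b^+,\xi)$. For $z\in[0,1]^{n\times n}$ and $0\le\kappa\le\delta$, take $\mu$ uniform and

$$P(x,\tilde x)=\frac1{8n}\big(1+\kappa z_{v\tilde v}\,b^+\tilde b^-\big).$$

This law is $\delta$-flat.

Each sequence $(i_1,\dots,i_T)\in[n]^T$ defines a word $w$. Its $h$-th sensor returns $\xi$ if $v\ne i_h$. If $v=i_h$, it returns $b^+$ for $h=1$, $b^-b^+$ for $1<h<T$, and $b^-$ for $h=T$. Let $\nu(w)$ be the matrix of transition counts of the sequence.

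Relative to the uniform measure, the path has density

$$\prod_{h<T}\big(1+\kappa z_{v_hv_{h+1}}b_h^+b_{h+1}^-\big).$$

Expand this product over subsets $E\subseteq[T-1]$, multiply by $\prod_{h\in J}w_h(X_h)$, and average over the signs.

- Averaging over the $\xi_h$ forces $v_h=i_h$ for all $h\in J$.
- For $h<T$, averaging over $b_h^+$ and $b^-_{h+1}$ forces $h\in J\iff h\in E\iff h+1\in J$.

So $F(w,J)=0$ unless $J$ is empty or equals $[T]$, and $F(w,[T])=n^{-T}\kappa^{T-1}z^{\nu(w)}$. The prefactor covers $[0,(\delta/d)^T]$, so these words encode monomials.

There are at least $N(n,H)/n$ distinct count matrices. Each has sum $H-1$ and squared norm in $[H^2]$. Keep one word for each matrix with the most frequent norm. This leaves at least $N(n,H)/(nH^2)\ge2$ words, and Lemma 3 completes the proof. ∎

## Appendix B: Proof of Theorem 5

**The hard instance.** Put $n=\lfloor d/32\rfloor$ and $T=2j+2\le H/2+1$. The exogenous state is

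$$X_h=(v_h,k_h,k'_h,b_h,y_h,\xi_h)\in[n]\times\{0,1\}^2\times\{\pm1\}^3.$$

Laws are indexed by tables $\tau:[n]^2\to\{0,1\}$. The first state is uniform. For $h\ge2$, the coordinates $v_h,b_h,\xi_h$ are fresh and uniform, and

$$k_h=\tau(v_{h-1},v_h),\qquad k'_h=k_{h-1},\qquad y_h=b_{h-1}b_h.$$

This is a time-homogeneous Markov chain on $32n\le d$ states.

The actions are $0$ and $1$. The readings are $O_2=b_2$, $O_T=y_Tb_T$ and, for $2<h<T$,

$$O_h=\begin{cases}y_h&\text{if }A_h=k'_h,\\ \xi_h&\text{otherwise.}\end{cases}$$

The endogenous state holds the stage, the last two values of $v$, and the product of the readings. After stage $T$ only the stage is updated. The reward is $(1+Y)/2$ at stages $T,\dots,H$, where $Y=O_2\cdots O_T$, and is zero earlier. The system does not depend on $\tau$, and it has at most $2(H+1)n^2\le Hd^2$ endogenous states.

**The observations.** Call an episode *successful* if $A_h=\tau(v_{h-2},v_{h-1})$ for all $2<h<T$. Fix the actions and condition on the $v_h$. In a successful episode the readings are

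$$b_2,\ b_2b_3,\ \dots,\ b_{T-2}b_{T-1},\ b_{T-1},$$

which are uniform subject to $Y=1$. In any other episode at least one of them is replaced by a fresh sign, so the readings are uniform with no constraint.

Consider a *null interaction* in which all the $v_h$ and all the readings are independent and uniform. By (F), a real episode has the law of a null episode in which the last reading is overwritten to make $Y=1$ whenever the episode is successful. The two interactions can therefore be coupled to agree until the last reading of the first successful episode.

**Regret analysis.** Draw $\tau$ uniformly. The null transcript is independent of $\tau$. In a given episode, let $D$ be the number of distinct pairs among $(v_1,v_2),(v_3,v_4),\dots,(v_{2j-1},v_{2j})$. Given the null transcript, that episode is successful with probability at most $2^{-D}$.

Each of these $j$ pairs repeats an earlier one with conditional probability at most $j/n^2\le1/4$. Hence

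$$\mathbb E\,2^{-D}\le\Big(\frac34\cdot\frac12+\frac14\Big)^j=(5/8)^j.$$

By the coupling and a union bound, the real interaction contains a success with probability at most $K(5/8)^j\le1/2$. So $\Pr(Y=1)\le3/4$ in every episode.

The Markov policy that knows $\tau$ always obtains $Y=1$. The expected regret, averaged over $\tau$, is therefore at least $(H-T+1)K/4\ge HK/8$, and some table attains this bound. ∎
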